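# The Relevant Information in Many Samples with Unknown Locations and Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samples of size $K$ are drawn from a population of interest and from $N$ others. Most of the others resemble it in shape but have unknown, unrelated locations and scales; the rest are arbitrary. We ask how well the common shape, and through it the quantiles of the first population, can be estimated.

Consider any class of shapes whose location-scale families have bounded metric dimension. Suppose a fixed proportion, exceeding one half, of the populations have shapes within Hellinger distance $\eta\ge1/K$ of the true one. We show that accuracy of order $\eta$ is attainable once $NK\eta^2\exp\{-1/(K\eta^2)\}$ exceeds the metric entropy of the class. The exponential factor cannot be improved, apart from the constant in its exponent.

For a class of Lipschitz densities containing the normal, double exponential and Cauchy laws, the minimax squared error has order $(NK)^{-2/3}$ when $N=O(\sqrt K)$, and order $1/(K\log N)$ when $K^{1/2+c}\le N\le e^K$. Uniformly over that class, and over bounded losses that are Lipschitz on the $K^{-1/2}$ scale, inference about the quantiles is asymptotically as good as with known shape if and only if $N/\sqrt K\to\infty$.

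Keywords: relevant information; quantile estimation; incidental parameters; Hellinger distance; minimax rate; adaptive estimation.

## 1 Introduction

Suppose $K$ independent observations are taken from each of $N+1$ populations with CDF's $F_0,\dots,F_N$, and the quantiles of $F_0$ are wanted. Hu and Zidek (1993) asked how data from the other populations should be used when they are relevant, but only inexactly so. They noted the lack of a general theory. Their proposal was a weighted empirical distribution, which works when a weighted average of the $F_j$ is close to $F_0$.

Their examples point to a second kind of relevance. In those examples the populations are translates or rescalings of one law, and the best estimator depends on its shape. The efficiency of their weighted median relative to the weighted mean is $2/\pi$ for the normal shape and $2$ for the double exponential. A population far from $F_0$ deserves no weight in an average, yet it may reveal the shape.

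**Example 1 Many Laboratories.** *Each of $N+1$ laboratories measures its own specimen $K$ times. The true values and the precisions are unknown and unrelated. Most of the laboratories use the same technique, so their errors have nearly the same unknown shape. We are not told which ones these are. We seek the quantiles of the readings in laboratory $0$.*

If the locations and scales were known, the relevant samples could be pooled. By the theory of Le Cam (1973) and Birgé (2006), the shape could then be estimated within Hellinger distance of order $\eta$, where $NK\eta^2=H(\eta)$ and $H$ is the metric entropy of the class of shapes.

Here, however, the locations and scales are incidental parameters in the sense of Neyman and Scott (1948). They add at least $N$ dimensions to the model. General risk bounds, such as those of Baraud, Birgé and Sart (2017), therefore contain a squared error term of order at least $N/(NK)=1/K$, however large $N$ is. This is just too large for our purpose. An estimated shape can replace the true one in every inference from $K$ observations only if its squared error is $o(1/K)$.

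We show that the equation for $\eta$ can be replaced by

$$NK\eta^2\exp\Big\{-\frac1{K\eta^2}\Big\}=H(\eta). \tag{1}$$

The term $1/K$ can thus be reduced by a logarithmic factor. We also show that in general it can be reduced no further. The upper bound uses no differentiability, and it tolerates an unidentified minority of arbitrary populations.

Earlier work on these questions is of three kinds.

- In smooth parametric models, incidental parameter bias can be corrected by expansions (Hahn and Newey 2004). For fixed $K$, an error law can be recovered by deconvolution, under conditions that keep its characteristic function away from zero (Li and Vuong 1998; Delaigle, Hall and Meister 2008). Ignatiadis, Saha, Sun and Muralidharan (2023) adapt to an unknown error law in replicated data.
- For one symmetric population, Stone (1975) attained full efficiency at each fixed shape, and Klaassen (1979) showed that the convergence cannot be uniform.
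- Recent one-sample results give finite sample bounds in terms of a smoothed Fisher information (Gupta, Lee and Price 2023). Others match the known-shape rate up to logarithmic or constant factors under shape restrictions (Compton and Valiant 2025; Wang and Gao 2026).

To our knowledge, none of this work yields (1) or the rates below.

Our main tool extrapolates from a small sample to a larger one by analytic continuation. That idea comes from the unseen species problem (Efron and Thisted 1976; Orlitsky, Suresh and Wu 2016; Polyanskiy and Wu 2019). A gain from $K$ to $K\log N$ is also known for mixtures of binomial laws (Vinayak, Kong, Valiant and Kakade 2019). We give a form of the extrapolation that holds for every distribution, with constants free of dimension, and combine it with robust tests at many scales.

Section 2 contains the definitions. Section 3 gives the basic result on separating two families, and Section 4 derives (1) from it. The minimax rate is the subject of Section 5. Section 6 applies the theory to quantiles, and Section 7 discusses its limits. All proofs are collected in Section 8.

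## 2 Shapes, Orbits and Relevance

We identify a distribution with its CDF, and a density $g$ with its CDF $G$. Write $P\psi=\int\psi\,dP$ and

$$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \|P-Q\|=\sup_x|P(x)-Q(x)|.$$

These are the Hellinger and Kolmogorov distances. With TV denoting total variation,

$$\|P-Q\|\le \mathrm{TV}(P,Q)\le h(P,Q)\le\sqrt2,\qquad \mathrm{TV}(P^K,Q^K)\le\sqrt K\,h(P,Q). \tag{2}$$

Let $\Gamma$ be either the group of translations or the group of increasing affine maps of the line. Our results hold for both unless we say otherwise. If $Y$ has law $P$, then $\gamma P$ denotes the law of $\gamma(Y)$. Both distances are invariant under $\Gamma$.

Fix a class $\mathcal G$ of densities and a number $0<\alpha\le1/2$. Define:

- the *orbit* of $g$ by $\Gamma g=\{\gamma G:\gamma\in\Gamma\}$;
- the *shape distance*, a pseudometric, by $d(P,Q)=\inf_\gamma h(P,\gamma Q)$;
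- the *entropy* $H(\eta)$ as the logarithm of the least number of closed $d$-balls of radius $\eta$, centred in $\mathcal G$, that cover $\mathcal G$;
- the *inexactness* $\delta(g)$ as the least $\delta$ such that $d(F_j,g)\le\delta$ for at least $(1/2+\alpha)N$ of the indices $j=1,\dots,N$.

The samples are independent, and each consists of iid observations. The $F_j$ need not have densities.

A set of densities has *index* $D\ge2$ if each of its subsets with Kolmogorov diameter at most $1/D$ is the union of $D$ sets with at most half its Hellinger diameter. This is a local form of Le Cam's notion of finite dimension.

**Example 2 Lipschitz Shapes.** *For $B\ge2$, let $\mathcal G_B$ consist of the densities $g$ for which $\sqrt g$ is absolutely continuous and*

$$|(\sqrt g)'(y)|\le B/(1+y^2)\quad\text{a.e.}$$

*This class contains the standard normal, double exponential and Cauchy densities. Its members need not be symmetric or unimodal. By Lemma 5, all their orbits have a common index, and $H(\eta)\le C/\eta$.*

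## 3 Separating Two Families with a Small Sample

Two families at Hellinger distance $\rho$ cannot be tested reliably with far fewer than $\rho^{-2}$ observations. Nevertheless a much smaller sample supports a bounded statistic whose expectation behaves like the power function of a reliable test.

**Theorem 1** *(Separation). a) For $D\ge2$ and $0<\epsilon<1/2$ there is a constant $C=C(D,\epsilon)$ with the following property. Let $\mathcal S_0$ and $\mathcal S_1$ be nonempty sets of index $D$. Suppose $h(Q_0,Q_1)\ge\rho\ge C/K$ for all $Q_0\in\mathcal S_0$ and $Q_1\in\mathcal S_1$. Then some statistic $T$ of $K$ iid observations satisfies:*

1. *$|T|\le\exp\{C+C/(K\rho^2)\}$;*
2. *$0\le E_PT\le1$ for every distribution $P$;*
3. *$|E_PT-i|\le\epsilon$ whenever $h(P,\mathcal S_i)\le\rho/C$, $i=0,1$.*

*b) There are absolute constants $D$ and $c>0$ with the following property. For all $K$ and $0<\rho\le c$, there are two translation families of index $D$, at distance at least $\rho$, such that every $T$ with $|E_PT-i|\le1/4$ on $\mathcal S_i$, $i=0,1$, has*

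$$\sup|T|\ge\tfrac1{24}\exp\{c/(K\rho^2)\}.$$

Property 3 holds whatever the incidental parameter is, so $T$ can be averaged over populations. Property 2 limits each irrelevant population to one vote in expectation, although $T$ itself may be very large.

## 4 Estimation of the Common Shape

**Theorem 2** *(General Upper Bound). Suppose the orbit of every $g\in\mathcal G$ has index $D$. Let $x\ge1$ and $\eta\ge1/K$ satisfy*

$$NK\eta^2\exp\{-1/(K\eta^2)\}\ge H(\eta)+x.$$

*Then there is an estimator $\hat g$, based on samples $1,\dots,N$ and taking finitely many values in $\mathcal G$, such that*

$$P\{d(\hat g,g)>C(\eta+\delta(g))\}\le2e^{-x}$$

*for all $F_1,\dots,F_N$ and all $g\in\mathcal G$. The constant $C$ depends only on $D$ and $\alpha$.*

The estimator uses neither $\delta(g)$ nor the identity of the relevant populations. A majority is needed, because two equally large groups of populations could have different shapes.

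When $K\eta^2\ge1$, the exponential factor is harmless and we recover the bound for a pooled sample. Below that level, the theorem gives a squared error of order $1/\{K\log(N/H)\}$, roughly speaking. The next section shows that both regimes are real.

## 5 The Minimax Rate

Put

$$\eta_{N,K}^2=(NK)^{-2/3}+\frac1{K\log(e+N/\sqrt K)}+\frac1{K^2}.$$

**Theorem 3** *Let $B\ge2$. a) There is an estimator, with finitely many values in $\mathcal G_B$, for which*

$$E\,d^2(\hat g,g)\le C\{\eta_{N,K}^2+\delta(g)^2\}$$

*for all $F_1,\dots,F_N$ and $g\in\mathcal G_B$. Here $C=C(B,\alpha)$.*

*b) For every estimator there are $g\in\mathcal G_B$ and translates $F_1,\dots,F_N$ of $G$ such that*

$$E\,d^2(\hat g,g)\ge c\Big\{(NK)^{-2/3}+\frac1{K\log(e+N)}\Big\},$$

*where $c>0$ is an absolute constant.*

**Corollary 1.** Fix $A,c_0>0$. When $\delta(g)=0$, the minimax value of $E\,d^2(\hat g,g)$ over $\mathcal G_B$ has exact order

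$$(NK)^{-2/3}\quad\text{if }N\le A\sqrt K,\qquad\qquad \frac1{K\log(e+N)}\quad\text{if }K^{1/2+c_0}\le N\le e^K.\quad\square$$

Up to a constant, the first $\sqrt K$ populations are as useful as if their locations and scales were known. All further populations, up to any fixed power of $K$, together reduce the squared error only by a factor of order $\log K$.

## 6 Applications

We now return to $F_0$. Call a loss $L(F,a)$, on any action space, *regular* if

$$0\le L\le1,\qquad |L(F,a)-L(F',a)|\le\sqrt K\,\|F-F'\|.$$

Let $R(g,L)$ be the minimax risk over $F_0\in\Gamma g$ of a statistician who knows $g$ and sees $K$ observations from $F_0$.

**Theorem 4** *(Full Efficiency). Let $B\ge2$. a) For every regular loss, some rule based on the $N+1$ samples has risk at most*

$$R(g,L)+C\sqrt K\{\eta_{N,K}+\delta(g)\}$$

*for all $g\in\mathcal G_B$, all $F_0\in\Gamma g$ and all $F_1,\dots,F_N$. Here $C=C(B,\alpha)$.*

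*b) For each $A$ there is $c>0$ such that the following holds for all large $K$ and all $N\le A\sqrt K$. There is a regular loss under which every rule has risk at least $R(g,L)+c$ for some $g\in\mathcal G_B$ and $F_0\in\Gamma g$, with $F_1=\cdots=F_N=G$.*

Let $K\to\infty$ with $\delta(g)=o(K^{-1/2})$. The theorem says that the other populations can replace knowledge of the shape, uniformly over shapes and regular losses, exactly when $N/\sqrt K\to\infty$.

**Example 3** *The $p$th quantile of $F_0$ is to be estimated, with error measured on the probability scale.*

**Analysis of Example 3.** The loss $\min\{1,\sqrt K|F(a)-p|\}$ is regular. So is its supremum over $p$, when $a$ is a quantile function. So is $\min\{1,\sqrt K\|a-F\|\}$, when $a$ is a CDF. Theorem 4 a) applies to each, and the same $\hat g$ serves for all of them.

**Example 4** *Let $\Gamma$ be the translation group. Let $\mathcal U_B$ consist of the even densities $g\le B/(1+y^2)$ that are nonincreasing on $(0,\infty)$ and for which $\sqrt g$ has Lipschitz constant $B$ on $[-1,1]$. Suppose $F_0=G(\cdot-\theta)$ with $g\in\mathcal U_B$. Inference is about the median $\theta$.*

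**Analysis of Example 4.** These densities may have any number of jumps outside $[-1,1]$. By Lemma 7 their orbits have a common index, and $H(\eta)\le C/\eta$. The proof of Theorem 3 a) uses nothing else, so that bound holds for $\mathcal U_B$.

The level sets of members of $\mathcal U_B$ are centred intervals. Hence $\int\sqrt{g(y)g'(y-u)}\,dy$ is largest at $u=0$, and $d=h$ on $\mathcal U_B$.

Take any loss $L(\theta,a)\in[0,1]$. By (2), the risks of any rule under $g$ and $g'$, at the same $\theta$, differ by at most $\sqrt K\,d(g,g')$. A nearly minimax rule for $\hat g$ therefore has risk at most the known-shape minimax risk plus $C\sqrt K\{\eta_{N,K}+\delta(g)\}$.

**Remarks 1** *1. In Example 4 the loss need not be continuous. It may be $I(K|a-\theta|>t)$, which suits a density with jumps.*

*2. In both examples the comparison is with the exact finite sample minimax risk for known shape, and no constant factor is lost.*

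## 7 Discussion

Hu and Zidek's relevance weights must be chosen by the statistician, and must make an average of the $F_j$ resemble $F_0$. In our setting no average need resemble $F_0$, and the relevant populations need not be identified. Equation (1) measures the information they hold about the shape.

Three limitations should be noted. First, for $N$ between $\sqrt K$ and $K^{1/2+o(1)}$, the bounds of Theorem 3 may differ by a factor up to $\log K$. We have not determined the rate there, or for $\log N$ much larger than $K$.

Second, the necessity in Theorem 4 is proved for one problem, a test of whether the quantiles have shifted. Fewer populations may suffice for a particular loss.

Third, our estimators search a net of the class of shapes. They show what is attainable but are not practical algorithms.

## 8 Proofs of the Theorems

Call a set *$r$-separated* if its members are at mutual Hellinger distances greater than $r$. Repeated halving gives the following count in a family of index $D$.

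(C) An $r$-separated subset with Kolmogorov diameter at most $1/D$ and Hellinger diameter at most $2^lr$ has at most $D^l$ members.

Also, the union of two families of index $D$ has index $2D$.

The first two lemmas are standard in the theory of Le Cam and Birgé. The test function in Lemma 1 was used by Suresh (2021).

**Lemma 1** *Let $U\ne V$ have densities $u$ and $v$. Put $\psi=\psi_{UV}=(u-v)/(u+v)$, with $0/0=0$, and $\Delta=\int(u-v)^2/(u+v)\ge h^2(U,V)$. If $h(P,U)\le h(U,V)/10$, then*

$$0.29\Delta\le P\psi\le0.71\Delta,\qquad P\psi^2\le1.21\Delta,$$

*and $k$ iid observations from $P$ satisfy $P\{\sum\psi(X_i)\le0\}\le e^{-k\Delta/40}$.*

**Proof.** We have $U\psi=\Delta/2$, $U\psi^2\le\Delta$ and $|\psi|\le1$. The triangle inequality in $L^2$ gives

$$(P\psi^2)^{1/2}\le(U\psi^2)^{1/2}+h(P,U)\le1.1\sqrt\Delta.$$

By the Cauchy–Schwarz inequality,

$$|P\psi-U\psi|\le h(P,U)\{(P\psi^2)^{1/2}+(U\psi^2)^{1/2}\}\le0.21\Delta.$$

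Bernstein's inequality gives the last assertion. □

**Lemma 2** *Let $\mathcal S$ have index $D$. There is $A=A(D)\ge1$ such that, if $A/\sqrt K\le r\le1/(50D)$, some estimator $\tilde Q$ satisfies*

$$P\{h(\tilde Q,P)>22r\}\le3e^{-Kr^2/2}\quad\text{whenever }h(P,\mathcal S)<r.$$

*It uses at most $2K/3$ observations and takes countably many values, all in $\mathcal S$.*

**Proof.** Put $k=\lfloor K/3\rfloor\ge K/4$ and $\kappa=1/(8D)\ge r$. Let $\hat F$ be the empirical CDF of the first $k$ observations. By Massart (1990),

$$P\{\|\hat F-P\|>\kappa\}\le2e^{-2k\kappa^2}\le2e^{-Kr^2/2}.$$

Suppose this event does not occur. Fix a sequence that is $h$-dense in $\mathcal S$. It contains a $Q$ with $h(P,Q)<r$, and so with $\|Q-\hat F\|\le2\kappa$. Let $Q^\circ$ be the first member of the sequence within Kolmogorov distance $2\kappa$ of $\hat F$.

The set $\{U\in\mathcal S:\|U-Q^\circ\|\le4\kappa\}$ contains $Q$ and has Kolmogorov diameter at most $1/D$. Take a maximal $r$-separated subset $\mathcal N$ of it. This subset is finite, and some $U\in\mathcal N$ has $h(P,U)\le2r$.

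Say that $U'$ beats $V$ if $\sum\psi_{U'V}(X_i)>0$ on the next $k$ observations. Let $\tilde Q$ be the first member of $\mathcal N$ that beats all members at distance $20r$ or more from it. If either search fails, use a fixed member of $\mathcal S$.

By (C) and Lemma 1, $U$ fails to qualify with probability at most

$$\sum_{l\ge0}D^{l+7}\exp(-10k4^lr^2)\le e^{-Kr^2},$$

provided $A$ is large. If $U$ qualifies, then $h(\tilde Q,U)<20r$. □

We now introduce a calculus of unbiased estimators. A *Poisson sample of mean $k$* consists of a Poisson($k$) number of iid observations. Call a functional $f(P)$ *$(k,b)$-estimable*, where $b\ge0$, if some possibly randomized statistic $S$ of such a sample satisfies

$$|S|\le e^b,\qquad E_PS=f(P)\quad\text{for every }P.$$

A Poisson sample can be split at random into independent Poisson samples. So $k$ may always be increased, and the following rules hold.

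- A product of $(k_i,b_i)$-estimable functionals is $(\sum k_i,\sum b_i)$-estimable.
- A sum of $m$ functionals, each $(k,b)$-estimable, is $(k,b+\log m)$-estimable.
- A polynomial of degree $q$ in a $(k,b)$-estimable functional is $(qk,qb+\log A)$-estimable, if $A\ge1$ bounds the sum of its absolute coefficients.

**Lemma 3** *(Extrapolation). Let $\chi$ be any real measurable function, let $n\ge k>0$, and put*

$$\Psi(P)=\exp\Big\{nP\frac{i\chi}{1-i\chi}\Big\}.$$

*Then $|\Psi|\le1$. For each integer $m\ge1$ there is a $(k,m\log9)$-estimable $\tilde\Psi$ with*

$$\sup_P|\tilde\Psi(P)-\Psi(P)|\le4e^{-2mk/n}.$$

**Proof.** For $\operatorname{Re}w>0$ define

$$z_w(x)=\frac1{w+i/\chi(x)},\qquad \Psi_w(P)=\exp(-nPz_w),$$

with $z_w=0$ where $\chi=0$. We have $\operatorname{Re}z_w\ge0$ and $|z_w|\le1/\operatorname{Re}w$. Thus $\Psi_w(P)$ is analytic in $w$ and bounded by $1$. Also $\Psi_1=\Psi$.

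Let $t=n/k$. On a Poisson sample of mean $k$, the statistic

$$S_w=\prod_j\{1-tz_w(X_j)\}$$

has expectation $\Psi_w(P)$. A factor with $\chi\ne0$ equals $(w-t+i/\chi)/(w+i/\chi)$. Hence $|S_w|\le1$ when $\operatorname{Re}w\ge t/2$.

Substitute $w=t(1-\zeta)/(1+\zeta)$ with $|\zeta|<1$, and write $\Psi_w(P)=\sum_lc_l(P)\zeta^l$. The circle $|\zeta|=1/3$ is mapped into $\operatorname{Re}w\ge t/2$. By Cauchy's formula on this circle and Fubini's theorem, $c_l(P)$ is the expectation of a statistic bounded by $3^l$.

The Fejér means $s_m(\zeta)=\sum_{l<m}(1-l/m)c_l\zeta^l$ are averages of the function over circles, so $|s_m|\le1$. Put $v_m=2s_{2m}-s_m$. Its coefficients are $c_l$ for $l\le m$ and $(2-l/m)c_l$ for $m<l<2m$.

Therefore $\Psi_w-v_m$ is bounded by $4$ and vanishes to order at least $m$ at $\zeta=0$. By Schwarz's lemma, its modulus is at most $4|\zeta|^m$.

The point $w=1$ corresponds to $\zeta_0=(t-1)/(t+1)\le e^{-2/t}$. Take $\tilde\Psi=v_m(\zeta_0)$. It is the expectation of a statistic bounded by $\sum_{l<2m}3^l\le9^m$. □

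**Lemma 4** *For densities $U\ne V$ and any $k>0$, there are functionals $f_{UV}$ and $f_{VU}=1-f_{UV}$ with values in $[0,1]$ such that*

$$f_{UV}(P)\ge5/6\quad\text{if }h(P,U)\le h(U,V)/10,$$

*and likewise with $U$ and $V$ exchanged. Both are $(k,\,C+C/\{kh^2(U,V)\})$-estimable, with $C$ absolute.*

**Proof.** In Lemma 3 take $\chi=\psi_{UV}/100$ and $n=100\pi/\Delta$. Replace $k$ by $k'=\min(k,n)$, and let $m=\lceil3n/k'\rceil$. Then $|\tilde\Psi-\Psi|\le4e^{-6}<0.05$.

Suppose $h(P,U)\le h(U,V)/10$. Since $|i\chi/(1-i\chi)-i\chi|\le\chi^2$, Lemma 1 shows that the exponent of $\Psi(P)$ is within $0.04$ of $i\pi P\psi/\Delta$. The exponential function has Lipschitz constant $1$ on the left half plane. Hence

$$\operatorname{Im}\Psi(P)\ge\sin(0.29\pi)-0.04\ge0.75.$$

Near $V$ the same argument gives $\operatorname{Im}\Psi(P)\le-0.75$. Set $f_{UV}=1/2+\operatorname{Im}\tilde\Psi/2.1$. □

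**Proof of Theorem 1 a).** Below, $C'$ denotes constants that depend only on $D$ and $\epsilon$. The constant $C$ is chosen after them. Since $\rho\le\sqrt2$, the hypothesis gives $K\ge C/\sqrt2$, so $K$ may be assumed large. Put

$$D_1=2D,\qquad \epsilon'=\epsilon/4,\qquad \lambda=1+\frac1{K\rho^2},\qquad r_j=\frac{2^j\rho}{100D_1}.$$

*Step 1: Localization.* Apply Lemma 2 to $\mathcal S=\mathcal S_0\cup\mathcal S_1$ with $r=\max(r_0,A'/\sqrt K)$. Choose $A'\ge A(D_1)$ so that the failure probability is at most $\epsilon'$.

Condition on $\tilde Q$, and let $\mathcal S^*=\{Q\in\mathcal S:h(Q,\tilde Q)\le23r\}$. Its diameter in either distance is at most $46r\le1/D_1$, so (C) applies to its subsets. Let $J\ge0$ be the least integer with $r_J\ge r$. Then $2^J\le C'\sqrt\lambda$.

For $0\le j\le J$ take a maximal $r_j$-separated subset $\mathcal N_j$ of $\mathcal S^*$. For $Q\in\mathcal S^*$ choose $\pi_jQ\in\mathcal N_j$ within $r_j$ of $Q$. Call $U,V\in\mathcal N_j$ *rivals at level $j$* if

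$$30r_j\le h(U,V)\le66r_j.$$

By (C), each point has at most $R=D_1^8$ rivals at each level, and $|\mathcal N_0|\le D_1^{J+6}$.

*Step 2: A functional for each point of $\mathcal N_0$.* Let $p_q(y)$ be the probability that a binomial$(q,y)$ variable exceeds $2q/3$. This polynomial has degree at most $q$, and its absolute coefficients sum to at most $3^q$. By Hoeffding's inequality, it is at most $e^{-q/18}$ on $[0,1/2]$ and at least $1-e^{-q/18}$ on $[5/6,1]$.

Put $q_j=(j+1)q_0$ and $\epsilon_j=e^{-q_j/18}$. Take the integer $q_0$ so large that

$$\sum_{j\ge0}D_1^{j+8}\epsilon_j\le0.1. \tag{3}$$

For rivals at level $j$ use the functionals of Lemma 4, with a mean $k_j$ to be fixed in Step 4. For $Q\in\mathcal N_0$ define

$$\Pi_Q(P)=\prod_{j=0}^J\ \prod_{V}p_{q_j}\big(f_{\pi_jQ,V}(P)\big)\in[0,1],$$

where $V$ runs over the rivals of $\pi_jQ$ at level $j$. These functionals have two properties.

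(i) If $h(P,Q)\le2r_0$, then $\Pi_Q(P)\ge0.9$. Indeed, $h(P,\pi_jQ)\le3r_j$, which is at most a tenth of the distance to any rival. So $\Pi_Q(P)\ge1-R\sum\epsilon_j$.

(ii) If $32r_j\le h(Q,Q')<64r_j$, then $\min\{\Pi_Q(P),\Pi_{Q'}(P)\}\le\epsilon_j$ for every $P$. Indeed, $\pi_jQ$ and $\pi_jQ'$ are rivals, and one of their two complementary functionals is at most $1/2$.

Every pair at distance at least $32r_0$ falls under (ii) for some $j\le J$. At most $D_1^{j+7}$ points of $\mathcal N_0$ lie within $64r_j$ of a given one. Hence, by (3),

$$\sum_{Q':\,h(Q,Q')\ge32r_0}\Pi_{Q'}(P)\le0.1 \tag{4}$$

whenever $Q$ maximizes $\Pi_Q(P)$, and also whenever $\Pi_Q(P)\ge0.9$.

*Step 3: Combining the points.* Let $W=\sum_{Q\in\mathcal N_0\cap\mathcal S_1}\Pi_Q$. Applying (4) at a maximizer gives

$$0\le W(P)\le D_1^6+0.1\le R\quad\text{for every }P.$$

Suppose $P$ is within $r_0$ of a point $Q''\in\mathcal S^*\cap\mathcal S_i$. Then $Q=\pi_0Q''$ lies in $\mathcal S_i$, and $h(P,Q)\le2r_0$. If $i=1$, property (i) gives $W(P)\ge0.9$. If $i=0$, then (i), (4) and $\rho\ge32r_0$ give $W(P)\le0.1$.

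By Weierstrass's theorem, there is a polynomial $p^*$ that maps $[0,R]$ into $[\epsilon',1-\epsilon']$, is at most $2\epsilon'$ on $[0,0.1]$, and is at least $1-2\epsilon'$ on $[0.9,R]$. It depends only on $D$ and $\epsilon$. Let $q^*$ be its degree.

*Step 4: The size of the statistic.* Take

$$k_j=\frac{K2^{-j}}{20Rq^*q_j}.$$

Then $1/(k_jr_j^2)\le C'q_j2^{-j}\lambda$. By Lemma 4 and the rules above, each factor at level $j$ is $(q_jk_j,\ C'q_j+C'q_j^22^{-j}\lambda)$-estimable.

Summing over the factors, $\Pi_Q$ is $(K/(10q^*),\ C'(J+1)^2+C'\lambda)$-estimable. Both $(J+1)^2$ and $\log|\mathcal N_0|$ are at most $C'\lambda$. So $p^*(W)$ is $(K/10,C'\lambda)$-estimable.

At least $K/3$ observations remain unused. Draw the Poisson sample from them, and set $T=0$ if its size exceeds $K/3$. That event has probability at most $\exp\{(e-1)K/10-K/3\}\le e^{-K/7}$. The resulting bias is at most $e^{C'\lambda-K/7}$. Since $\lambda\le1+K/C^2$, this is at most $\epsilon'$ for large $C$. Properties 1 and 2 follow.

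Finally let $h(P,\mathcal S_i)\le\rho/C<r_0$. Except with probability $\epsilon'$, the set $\mathcal S^*$ contains a point of $\mathcal S_i$ within $r_0$ of $P$. The conditional mean of $T$ is then within $3\epsilon'$ of $i$, and it always lies in $[0,1]$. This proves property 3. Averaging over the auxiliary randomization preserves all three properties. □

**Proof of Theorem 2.** Put $\Lambda(v)=ve^{-1/v}$. For each $s\ge\eta$ we first construct an estimator $\hat g_s$ with

$$P\{d(\hat g_s,g)>C_0s\}\le\exp\{H(s)-N\Lambda(Ks^2)\}\quad\text{if }\delta(g)\le s. \tag{5}$$

Take an $s$-net of $\mathcal G$ with $e^{H(s)}$ members. Let $\rho=A_0s$, where $A_0$ is a large constant chosen last.

For each pair of members at shape distance at least $\rho$ we hold a contest with at most one winner. We require the following property. If at least $(1/2+\alpha)N$ populations are within shape distance $2s$ of one contestant, it fails to win with probability at most $\exp\{-N\Lambda(Ks^2)\}$. When there is such a pair, $\rho\le\sqrt2$. Let $C_1=C_1(D,\alpha)$ be large.

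*Case 1: $K\rho^2\ge C_1$.* Apply Lemma 2 to the union of the two orbits, with $r=\rho/(200D)>2s$. Each sample votes for the orbit containing its $\tilde Q$, and a strict majority wins.

Since $23r<\rho$, a relevant sample votes wrongly with probability at most $3e^{-Kr^2/2}$. Failure needs at least $\alpha N$ such votes. Its probability is at most

$$2^N(3e^{-Kr^2/2})^{\alpha N}\le e^{-\alpha NKr^2/4}\le e^{-NKs^2},$$

if first $C_1$ and then $A_0$ are large enough.

*Case 2: $K\rho^2<C_1$.* Apply Theorem 1 a) to the two orbits with $\epsilon=\alpha/2$. For large $A_0$ we have $\rho\ge C/K$ and $2s\le\rho/C$. Also $|T|\le b=\exp\{C_2/(K\rho^2)\}$, with $C_2=C_2(D,\alpha)$. Decide by comparing the average of $T$ over the $N$ samples with $1/2$.

We have $(1/2+\alpha)(1-\alpha/2)\ge1/2+\alpha/2$. By properties 2 and 3, the mean of the average therefore lies on the correct side of $1/2$ by at least $\alpha/2$. Hoeffding's inequality bounds the failure probability by $\exp\{-N\alpha^2/(8b^2)\}$.

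If $A_0^2\ge2C_2$, then $b^{-2}\ge e^{-1/(Ks^2)}$. If $A_0^2\ge8C_1/\alpha^2$, then $\alpha^2/8\ge Ks^2$. This gives the required property.

Let $\hat g_s$ be the first member of the net that wins all its contests, or a fixed member if none does. Some member $g^*$ is within $s$ of $g$. It wins all its contests except with the probability in (5). In that case $d(\hat g_s,g^*)<\rho$. So (5) holds with $C_0=A_0+1$.

To remove the dependence on $\delta(g)$ we use the device of Lepski (1990). Let $s_l=2^l\eta$, $l\ge0$, stopping at the first value that is at least $\sqrt2$. Take $\hat g=\hat g_{s_l}$ for the least $l$ such that

$$d(\hat g_{s_l},\hat g_{s_m})\le2C_0s_m\quad\text{for all }m>l.$$

Let $l_0$ be the least index with $s_{l_0}\ge\delta(g)$. Since $\Lambda(4v)\ge4\Lambda(v)$, the bound (5) at $s_l$ is at most $\exp(-4^lx)$. These bounds sum to at most $2e^{-x}$. Outside the corresponding events for $l\ge l_0$, the chosen index is at most $l_0$, and

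$$d(\hat g,g)\le3C_0s_{l_0}\le3C_0\max\{\eta,2\delta(g)\}.\quad\square$$

**Lemma 5** *With constants depending only on $B$, the orbits of $\mathcal G_B$ have a common index, and $H(\eta)\le C/\eta$. Moreover, for $g,g'\in\mathcal G_B$,*

$$h(P,Q)\le C\|P-Q\|\quad\text{for }P,Q\in\Gamma g, \tag{6}$$

$$h(g,g')\le C\{d(g,g')+\|G-G'\|\}. \tag{7}$$

**Proof.** Let $a=\sqrt g$. It tends to $0$ at $\pm\infty$, so $a(y)\le B\min(\pi/2,1/|y|)$. For $\gamma(y)=u+e^sy$ put $|\gamma|=|u|+|s|$. We claim that

$$c\min(|\gamma|,1)\le\|G-\gamma G\|\le h(G,\gamma G)\le C\min(|\gamma|,1). \tag{8}$$

Differentiating along translations and dilations gives

$$h(G,\gamma G)\le|u|\,\|a'\|_2+|s|\,\|a/2+ya'\|_2,$$

which proves the last inequality.

For the first, the interval $[-4B^2,4B^2]$ has mass at least $1/2$. So it contains a point $y_0$ with $a(y_0)\ge1/(4B)$. With $\ell=1/(16B^2)$, we have $a\ge1/(8B)$ within $2\ell$ of $y_0$. Hence

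$$|G(\gamma y)-G(y)|\ge c\min(|\gamma y-y|,\ell)\quad\text{at }y=y_0\pm\ell.$$

At one of these two points $|\gamma y-y|\ge c(|u|+|e^s-1|)$. This proves (8), and (6) follows by invariance.

Take a subset of the orbit with small Kolmogorov diameter, and move it so that it contains $G$. By (8), its members are $\gamma G$ with $|\gamma|\le1$. On that set, (8) makes $h$ equivalent to the Euclidean distance between the pairs $(u,s)$. So the index is bounded.

If $h(G,\gamma G')=t$, then (6) gives

$$h(G,G')\le t+C\|\gamma G'-G'\|\le t+C(t+\|G-G'\|).$$

This proves (7).

For the entropy we use a standard fact. On an interval of length $\ell$, the functions with Lipschitz constant $b$ and bounded by $b\ell$ have uniform entropy at most $Cb\ell/t$ at accuracy $t$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

Split the line into $|y|\le1$, numbered $j=0$, and the shells $2^{j-1}<|y|\le2^j$. On piece $j$ we have $a\le C2^{-j}$ and $|a'|\le C4^{-j}$. Use accuracy $c\eta2^{-3j/4}$ there. The total $L^2$ error is at most $\eta/2$, and the total entropy is at most $C\sum_j2^{-j/4}/\eta$. Moving the centres into $\mathcal G_B$ at most doubles the radius. □

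Let $\phi$ and $\Phi$ be the standard normal density and CDF. We have $(1+y^2)|(\sqrt\phi)'|\le1.22$ and $(1+y^2)\sqrt\phi\le1.2$. So $\mathcal G_2$ contains every density $\phi(1+v)$ for which $|v|\le1/4$ and $v$ has Lipschitz constant $1/4$.

**Lemma 6** *Let $g_\pm(y)=\phi(y)\{1\pm(4\omega)^{-1}\sin\omega y\}$. There are absolute constants $\omega_0\ge1$ and $c_1>0$ such that $d(g_+,g_-)\ge c_1/\omega$ for $\omega\ge\omega_0$. Let $M_\pm$ be the law of $K$ observations from $g_\pm(\cdot-\theta)$, with $\theta$ drawn from $N(0,1)$. Then*

$$\mathrm{TV}(M_+,M_-)\le6q,\qquad q=\exp\{-\omega^2/(2K+2)\}.$$

**Proof.** Both densities lie in $\mathcal G_2$. We have $h(g_+,g_-)\ge\mathrm{TV}(g_+,g_-)\ge c/\omega$. Integration by parts gives $\|G_+-G_-\|\le\omega^{-2}$. The first claim follows from (7).

For the second we may assume $q\le1/3$. For a sample $x$ put

$$w(\theta)=\prod_i\{1+(4\omega)^{-1}\sin\omega(x_i-\theta)\}.$$

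This function is positive and has period $2\pi/\omega$. Up to a common factor, the densities of $M_+$ and $M_-$ at $x$ are $Ew(\Theta)$ and $Ew(\Theta+\pi/\omega)$. Here $\Theta$ is normal with mean $\sum x_i/(K+1)$ and variance $1/(K+1)$.

By its Fourier series, the density of $\Theta$ modulo $2\pi/\omega$ differs from the uniform density by a relative error at most $2\sum_{l\ge1}q^{l^2}\le3q$. So the ratio of the two mixture densities is at least $(1-3q)/(1+3q)\ge1-6q$. □

**Proof of Theorem 1 b).** Use the translation families of $g_+$ and $g_-$, with $\omega=c_1/\rho$. The means of $T$ under $M_+$ and $M_-$ differ by at least $1/2$. By Lemma 6 they differ by at most $12q\sup|T|$. Finally, $q\le\exp\{-c_1^2/(4K\rho^2)\}$. □

We need one more family. For an integer $M$ and $\mu\in[-1,1]^M$, let $g_\mu=\phi$ outside $[0,1]$, and

$$g_\mu(y)=\phi(y)+\frac{\beta\mu_m}M\sin(2\pi My)\quad\text{on }\Big[\frac{m-1}M,\frac mM\Big],\quad m=1,\dots,M. \tag{9}$$

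Fix an absolute $\beta>0$ so small that all these densities lie in $\mathcal G_2$ and satisfy $g_\mu\ge\phi/2$. The perturbation integrates to zero on each cell. Hence $\|G_\mu-\Phi\|\le\beta/M^2$.

**Proof of Theorem 3.** a) By Lemma 5, $H(\eta)\le C_B/\eta$. We apply Theorem 2 with $x=1/\eta$; if $\eta>1$ the conclusion is trivial. It suffices to find $\eta\ge1/K$, of order at most $\eta_{N,K}$, with

$$NK\eta^3e^{-1/(K\eta^2)}\ge C_B+1. \tag{10}$$

The left side increases with $\eta$. Put $t=N/\sqrt K$, and let $t_0$ be a large constant.

If $t>t_0$, take $\eta^2=\max\{2/(K\log t),K^{-2}\}$. The left side of (10) is at least $t^{1/2}(2/\log t)^{3/2}$, which is large enough.

If $t\le t_0$, take $\eta=A(NK)^{-1/3}$ with $A$ large. Then $K\eta^2=A^2t^{-2/3}\ge1$, and the left side is at least $A^3/e$.

The exceptional event contributes at most $4e^{-1/\eta}\le C\eta^2$ to the risk.

b) Take $\omega^2=AK\log(e+N)$, with $A$ so large that $\omega\ge\omega_0$ and $6Nq\le1/2$. Draw the $N$ locations independently from $N(0,1)$. By Lemma 6, the laws of all the data under $g_+$ and $g_-$ are within $1/2$ in total variation. So every estimator errs by at least $c_1/(2\omega)$, with probability at least $1/4$, under one of them. This gives the second term.

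For the first term use (9) with $M=\lceil A(NK)^{1/3}\rceil$, and let all the populations equal $G_\sigma$. For $M\ge8$ there are at least $2^{M/8}$ sign vectors $\sigma$ at mutual Hamming distances at least $M/8$ (Tsybakov 2009, Lemma 2.9).

The corresponding densities are at Hellinger distances at least $c/M$. By (7), the same holds for their shape distances, with a smaller $c$, when $A$ is large. The Kullback–Leibler divergence of $g_\sigma^{NK}$ from $\phi^{NK}$ is at most $CNK/M^2\le CM/A^3$. For large $A$, Fano's inequality gives a risk of at least $c/M^2$. □

**Proof of Theorem 4.** a) By (2) and regularity, the risks of any rule at $F$ and at $F'$ differ by at most $2\sqrt K\,h(F,F')$. By invariance, every member of $\Gamma g$ is at distance $d(g,g')$ from $\Gamma g'$, and conversely. So the maximum risks of a rule over the two orbits differ by at most $2\sqrt K\,d(g,g')$. The same bound follows for $|R(g,L)-R(g',L)|$.

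For each possible value $g'$ of $\hat g$, choose a rule whose maximum risk over $\Gamma g'$ is within $\sqrt K\eta_{N,K}$ of $R(g',L)$. Apply the rule for $\hat g$ to sample $0$, which is independent of $\hat g$. Its risk is at most

$$R(g,L)+4\sqrt K\,E\,d(\hat g,g)+\sqrt K\eta_{N,K}.$$

Now use Theorem 3 a).

b) Use (9) with $M=\lceil\sqrt K\rceil$, and let $\tau$ be translation by $1/M$. All $o(1)$ terms are uniform in $\mu$ and in $N\le A\sqrt K$.

We first consider testing $g_\mu$ against $\tau g_\mu$. On cell $m\ge2$,

$$\tau g_\mu-g_\mu=M^{-1}\{y\phi(y)+\beta(\mu_{m-1}-\mu_m)\sin2\pi My\}+O(M^{-2}).$$

The cross term in the square is negligible, since $y\sin2\pi My$ integrates to $O(M^{-2})$ on each cell. So are the contributions of the two boundary cells. Therefore

$$v(\mu):=Kh^2(g_\mu,\tau g_\mu)=\frac14+\frac{\beta^2}{8M}\sum_{m=2}^M\frac{(\mu_m-\mu_{m-1})^2}{\phi(m/M)}+o(1). \tag{11}$$

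The log likelihood ratio of one observation is $O\{(1+|y|)/M\}$. By Taylor expansion and Lyapunov's theorem, that of $K$ observations is asymptotically $N(\mp2v(\mu),4v(\mu))$. The likelihood ratio test with threshold $1$ minimizes the average error. Both its errors equal $\Phi(-\sqrt{v(\mu)})+o(1)$.

Now draw $\sigma$ uniformly from $\{-1,1\}^M$. By (11), $v(\sigma)$ converges in probability to a constant $\bar v$. Let $Z$ be the $NK$ observations from $F_1=\cdots=F_N=G_\sigma$. The likelihood factorizes over cells, so the $\sigma_m$ are independent given $Z$. From now on let $\mu_m=E(\sigma_m\mid Z)$.

Let $p_+$ and $p_-$ be the densities of $Z$ for $\sigma_m=\pm1$, with the other signs fixed. Changing one sign moves $g_\sigma$ by $O(M^{-3})$ in squared Hellinger distance. Since $NK\le AM^3$, we get $\int\sqrt{p_+p_-}\ge e^{-CA}$. Even with the other signs known, the least mean squared error for $\sigma_m$ is

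$$\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-2CA}.$$

Conditional independence now gives

$$E(\mu_m-\mu_{m-1})^2\le E(\sigma_m-\sigma_{m-1})^2-2e^{-2CA}.$$

The function $v\mapsto\Phi(-\sqrt v)$ is convex and strictly decreasing. By (11) and Jensen's inequality, there is $c_2=c_2(A)>0$ with

$$E\,\Phi(-\sqrt{v(\mu)})\ge\Phi(-\sqrt{\bar v})+c_2-o(1). \tag{12}$$

Given $Z$, a sample from $g_\sigma$ has density $E(g_\sigma^K\mid Z)$. Let $\sigma'$ be a conditionally independent copy of $\sigma$. The chi-square divergence of this mixture from $g_\mu^K$ is

$$E\Big[\Big\{1+\sum_mw_m(\sigma_m-\mu_m)(\sigma'_m-\mu_m)\Big\}^K\Bigm|Z\Big]-1,$$

where

$$w_m=\frac{\beta^2}{M^2}\int_{(m-1)/M}^{m/M}\frac{\sin^22\pi My}{g_\mu(y)}\,dy\le\frac C{M^3}.$$

The quantity in braces is nonnegative. By $1+t\le e^t$ and Hoeffding's lemma, the divergence is at most $\exp(CK^2/M^5)-1=o(1)$. The same holds after translation by $\tau$.

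So, given $Z$, deciding between $F_0=G_\sigma$ and $F_0=\tau G_\sigma$ is asymptotically the problem of testing $g_\mu$ against $\tau g_\mu$. Every test based on all the data has average error at least the right side of (12), up to $o(1)$.

Finally, for $a\in\{0,1\}$ and a small constant $b>0$, use the regular loss

$$L(F,a)=\big(b-\sqrt K\,\|F-\tau^{1-a}\Phi\|\big)_+.$$

At $F_0=\tau^iG_\sigma$, the action $a\ne i$ costs $b-o(1)$. The average risk of every rule is therefore at least $b\{\Phi(-\sqrt{\bar v})+c_2\}-o(1)$.

For $b<0.19$ and large $K$, at most one action has positive loss at any $F$, because $\sqrt K\|\Phi-\tau\Phi\|\to\phi(0)$. If $F\in\Gamma g_\sigma$ and $L(F,a)>0$, then (6) and (2) give

$$\mathrm{TV}\{F^K,(\tau^{1-a}G_\sigma)^K\}\le Cb+o(1).$$

Using the likelihood ratio test for $g_\sigma$, we obtain

$$R(g_\sigma,L)\le b\{\Phi(-\sqrt{v(\sigma)})+Cb\}+o(1).$$

The average excess risk is at least $b(c_2-Cb)-o(1)$. This is bounded away from zero for small $b$. □

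**Lemma 7** *The translation orbits of $\mathcal U_B$ have a common index, and $H(\eta)\le C/\eta$, with constants depending only on $B$.*

**Proof.** Let $\tau_u$ be translation by $u$, let $a=\sqrt g$, and put

$$\Omega(u)=\int_0^\infty\{a(y)-a(y+u)\}^2dy.$$

This is nondecreasing in $u\ge0$. For $u\le1$,

$$2\Omega(u)\le h^2(g,\tau_ug)\le2\Omega(u)+B^2u^3.$$

By unimodality and the tail bound, $\|G-\tau_vG\|=\int_{-v/2}^{v/2}g\ge c\min(v,1)$.

Let $v\le1$ and let $k$ be a positive integer. The difference $a(y)-a(y+v)$ is a sum of $k$ nonnegative decrements, so its square is at least the sum of their squares. Using the Lipschitz condition on $[0,v]$, we get

$$\Omega(v)\ge k\Omega(v/k)-B^2v^3/k.$$

Consequently, for $u\le v/k$,

$$h^2(g,\tau_ug)\le\frac{2\Omega(v)+3B^2v^2}k\le\frac Ck\,h^2(g,\tau_vg).$$

A subset of the orbit with small Kolmogorov diameter corresponds to a set of shifts with some diameter $v\le1$. By continuity, its Hellinger diameter is at least $h(g,\tau_vg)$. Cutting the range of shifts into $k\ge4C$ equal intervals halves that diameter. So the index is bounded.

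Monotone functions with values in $[0,b]$, on an interval of length $\ell$, have $L^2$ entropy at most $Cb\sqrt\ell/t$ at accuracy $t$ (van der Vaart and Wellner 1996, Theorem 2.7.5). On the positive half of piece $j$ of Lemma 5, $b\sqrt\ell\le C2^{-j/2}$. Taking $t=c\eta2^{-j/4}$ there and summing gives $H(\eta)\le C/\eta$. □
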